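# A Linear Time (1 − o(1))-Approximation for Weighted Matchings in Graphs of Growing Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$ the weighted matching problem has a linear time approximation algorithm with performance ratio $1-\varepsilon$, but the time spent per edge grows as $\varepsilon$ shrinks. The best published bound for general graphs is $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. We give a randomized algorithm with performance ratio $1-\varepsilon$ and expected running time $O(m+f(\varepsilon)\mu)$. Here $\mu\le n/2$ is the largest number of edges in a matching, the hidden constant is absolute, and $f$ is doubly exponential in a power of $1/\varepsilon$. Consequently one algorithm with expected running time $O(m)$ has performance ratio $1-o(1)$ whenever the average degree tends to infinity. For graphs with $m=O(\mu)$ we obtain no improvement.

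## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and positive edge weights $w$. A *matching* is a set of pairwise disjoint edges, and the weighted matching problem asks for a matching of largest total weight. We write $\mathrm{opt}(G)$ for this weight and $\mu=\mu(G)$ for the largest number of edges in a matching.

Edmonds [7] solved the problem in polynomial time. Gabow [9] reached $O(nm+n^2\log n)$, and integer weights up to $N$ can be handled in time $O(m\sqrt n\log(nN))$ [6]. Time $m^{1+o(1)}$ is known for bipartite graphs with polynomially bounded integer weights [3], and a recent preprint reports it for unweighted general graphs [13]. None of these bounds is linear.

An algorithm has *performance ratio* $c$ if it always returns a matching of weight at least $c\cdot\mathrm{opt}(G)$. Preis [17] achieved the ratio $\frac12$ in linear time. Drake and Hougardy [4] achieved $\frac23-\varepsilon$, and Pettie and Sanders [15] did so in time $O(m\log\varepsilon^{-1})$. Duan and Pettie [5] then obtained the ratio $1-\varepsilon$ in time $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. For bipartite graphs, Zheng and Henzinger [19] need only $O(m\varepsilon^{-1})$.

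These approximation schemes are linear only as long as $\varepsilon$ is fixed. We show that the coefficient of $m$ need not depend on $\varepsilon$ at all.

**Main Theorem.** *There is a randomized algorithm for the weighted matching problem in simple graphs that, for any given $0<\varepsilon<1$, has performance ratio $1-\varepsilon$ and expected running time*
$$O\big(m+f(\varepsilon)\,\mu\big),\qquad f(\varepsilon)=2^{2^{O(\varepsilon^{-13})}},$$
*where the hidden constants are absolute. In particular, there is an algorithm with expected running time $O(m)$ whose performance ratio is $1-O((\log\log d)^{-1/13})$ as $d=m/\mu\to\infty$.*

The number $d$ is at least the average degree. If $m\ge f(\varepsilon)\mu$, the theorem removes the whole factor $\varepsilon^{-1}\log\varepsilon^{-1}$ from the bound of [5]. The running time is then optimal, since one unread edge may carry almost all the weight. The result is asymptotic, because $f$ is very large, and it gives no gain when $d$ is bounded.

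Our starting point is a price adjustment process with $\mathrm{poly}(1/\varepsilon)$ rounds. Each round adds a matching of edges that are cheap at the current prices. Carried out directly, each round would read all edges. We therefore compute prices only for a small random sample of the vertices, by local simulation. The sample determines a *container*, a subgraph that holds enough cheap edges for the round and has a short description. After the last round, a single pass with a lookup table extracts the useful parts of all containers together.

Two earlier papers are close in method. Bhattacharya, Kiss and Saranurak [2] estimate the size of a maximum matching in subquadratic time by stacking matching oracles for induced subgraphs that are known only through samples. Farhadi, Hajiaghayi and Mahdavi [8] obtain the ratio $1-\varepsilon$ in one pass over a random-order stream, with a running time stated as polynomial. The plan of learning edge selection rules from a sample occurs in [8], as do tests with price thresholds and the deactivation of vertices scale by scale.

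What we add is an implementation with constant cost per edge. It rests on a container lemma without logarithmic losses, a locally computable price process that handles odd sets directly, and the joint evaluation of all rules in one pass. We also use the following standard ideas: multiplicative price updates [16], the restriction to small odd sets [1], peeling by degrees [14], containers [11], and the separation of weights into blocks [10, 12].

Section 2 fixes the notation and reduces the problem to graphs with bounded weights. Section 3 analyses prices and containers. Section 4 presents the algorithm and proves the Main Theorem.

## 2 Preliminaries

We use a RAM with words of $\Theta(\log n)$ bits and access to random words. Arithmetic on edge weights, including rounding down, takes constant time. The input has no isolated vertices. We identify subgraphs with their edge sets, and $Q[U]$ denotes the subgraph of $Q$ induced by $U$.

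We need three known results.

**Fact A** [5]. *A matching of weight at least $(1-\varepsilon)\,\mathrm{opt}(G)$ can be found deterministically in time $O(m\varepsilon^{-1}\log\varepsilon^{-1})$.*

**Fact B** [7]. *A nonnegative vector on the edges is a convex combination of matchings if it sums to at most $1$ at every vertex and to at most $(|O|-1)/2$ inside every odd vertex set $O$.*

Suppose the edges of a graph are ranked. The procedure $\mathrm{greedy}(e)$ calls itself on the adjacent edges of smaller rank, in increasing order. It answers *no* as soon as one of them answers *yes*, and otherwise it answers *yes*. The edges with answer *yes* form a maximal matching.

Yoshida, Yamamoto and Ito [18] analysed the corresponding procedure for independent sets. On a graph with $N$ vertices and $L$ edges, with random ranks and a random start vertex, it makes at most $1+L/N$ calls in expectation. For line graphs this gives:

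**Fact C** [18]. *If $\Gamma$ has maximum degree at most $D$ and its edges are ranked uniformly at random, then the expected number of calls made by $\mathrm{greedy}(e)$, summed over $e\in\Gamma$, is at most $D|\Gamma|$.*

Throughout, $k$ is a power of two that is at least a sufficiently large absolute constant $k_0$. We put
$$\eta=1/k,\qquad W=k^k,\qquad \alpha=k^{-7},\qquad T=k^{13},\qquad \delta=2^{-2k^2},$$
$$q_0=2^{k^3},\qquad q_t=q_{t-1}^{30},\qquad \rho_t=q_{t-1}^{-2},\qquad D_t=\rho_t^{-2},\qquad q=q_T .$$
Thus $\log\log q=O(k^{13})$. If the input has at most $q$ edges, we apply Fact A at once. We may therefore assume that numbers up to $q$ fit into $O(1)$ words.

A graph $H$ with $n'$ vertices is *reduced with bound $m'$* if it has the following properties:

- It has at most $m'$ edges, and its maximum degree is at most $W^3m'/n'$.
- Its weights lie in $[1,W]$, take at most $k^3$ values, and have $O(k\log k)$ bits each.
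- $\mathrm{opt}(H)\ge n'/W^2$.

**Lemma 1.** *In time $O(m+W^2\mu)$ one can construct reduced graphs $H_i$, with $n_i$ vertices and bounds $m_i$, such that $\sum m_i\le m$ and $\sum n_i\le W^2\mu$. From $(1-\gamma)$-approximate matchings of all $H_i$ one obtains in the same time a matching of $G$ of weight at least $(1-\gamma-13\eta)\,\mathrm{opt}(G)$.*

*Proof.* *Rounding.* Let $\mu_0\ge\mu/2$ be the size of a maximal matching. Scale the largest weight to $2k\mu_0$, round all weights down to integers, and drop the edges of weight zero. Then keep only the leading $1+\log_2k$ binary digits of each weight. The two steps together lose at most $2\eta\,\mathrm{opt}(G)$, and each interval $[2^j,2^{j+1})$ now contains at most $k$ weight values. All weights are at most $2k\mu$, so we can sort by buckets and take logarithms by table lookup.

*Blocks.* Compute the greedy matching in order of decreasing weight. Let $\phi(v)$ be the weight of its edge at $v$, or $0$ if there is none. Then $\sum_v\phi(v)\le2\,\mathrm{opt}(G)$. The *owner* of an edge $e$ is an endpoint $v$ with the larger value of $\phi$, and it satisfies $w(e)\le\phi(v)$. Delete $e$ if $w(e)<\eta\phi(v)$. This loses at most $2\eta\,\mathrm{opt}(G)$.

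Call $\lfloor\log_kx\rfloor$ the level of $x$. A vertex whose value $\phi$ has level $\ell$ now owns only edges of levels $\ell-1$ and $\ell$. Choose the residue $s$ modulo $k$ for which the vertices of levels congruent to $s$ or $s+1$ have the least total value $\phi$. Delete all edges of levels congruent to $s$. This loses at most $2\eta\sum_v\phi(v)\le4\eta\,\mathrm{opt}(G)$.

The deleted levels separate the remaining edges into blocks $G_i$, and $\sum\mathrm{opt}(G_i)\ge(1-8\eta)\,\mathrm{opt}(G)$. There are at most $2\mu$ owners, and each owns edges in only one block. Hence $\sum\mu(G_i)\le2\mu$. After division by a power of $k$, the weights of a block satisfy the conditions for a reduced graph.

*Shrinking a block.* Let $G_i$ have $m_i>0$ edges. Take a maximal matching of $G_i$, with $\mu_i$ edges and vertex set $K$. Then $\mathrm{opt}(G_i)\ge\mu_i$. Delete the vertices of degree above $2kWm_i/\mu_i$. There are at most $\mu_i/(kW)$ of them, so the loss is at most $\eta\mu_i$.

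Next scan the edges $uv$ with $u\in K$ and $v\notin K$. Assign $v$ to the pair $(u,w(uv))$ if $v$ is still unassigned and the pair has fewer than $2kW$ assigned vertices. Delete the unassigned vertices outside $K$, and call the result $H_i$.

Consider an optimal matching before this last deletion. It covers at most $2\mu_i$ vertices outside $K$. If it contains an edge $uv$ with $v$ deleted, then $2kW$ vertices are assigned to $(u,w(uv))$, and any uncovered one can replace $v$. The assigned sets are disjoint, so these replacements do not conflict and at most $\mu_i/(kW)$ of them fail. Hence $\mathrm{opt}(H_i)\ge(1-2\eta)\,\mathrm{opt}(G_i)\ge\mu_i/2$. Since $n_i\le2\mu_i(1+2k^4W)\le5k^4W\mu_i$, the graph $H_i$ is reduced with bound $m_i$, and $\sum n_i\le W^2\mu$.

*Merging.* Go through the given matchings from the heaviest block to the lightest, and keep each edge that is disjoint from those already kept. A kept edge $e$ excludes at most two edges of the $j$-th lighter block, each of weight at most $\eta^jw(e)$. So at least a fraction $1-3\eta$ of the total weight is kept. Multiplying the four factors $1-8\eta$, $1-2\eta$, $1-\gamma$ and $1-3\eta$ gives the claim. □

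From now until the end of the proof of Theorem 1, $H=(V,E)$ is a reduced graph with $n$ vertices, bound $m$ and maximum degree $\Delta\le W^3m/n$.

## 3 Prices and Containers

Let $M_1,\dots,M_T$ be matchings of $H$, and put $S_t=M_1\cup\dots\cup M_t$. We use two kinds of *constraints* $F\subseteq E$, each with a capacity $b(F)$ and a time of birth.

- The *star* of a vertex consists of all its edges. It has capacity $1$ and is born at time $0$.
- A *cluster* is a nonempty connected set $F\subseteq S_T$ with at most $k$ vertices. It has capacity $\lfloor|V(F)|/2\rfloor$ and is born at the first time $t$ with $F\subseteq S_t$.

Every matching has at most $b(F)$ edges in $F$. The vertex set of a cluster is traced by a walk of length at most $2k$ in $S_T$, and $S_T$ has maximum degree at most $T$. So each vertex lies in at most $(T+1)^{2k}2^{k^2/2}\le2^{k^2}/(2k)$ clusters, and $\sum_Fb(F)\le2^{k^2}n$.

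At birth a constraint receives the *price* $\delta$. Afterwards its price changes according to
$$z_t(F)=(1-\alpha\eta)\Big(1+\eta\,\frac{|M_t\cap F|}{b(F)}\Big)z_{t-1}(F).$$
Summing over the constraints born up to time $t$, we define
$$\pi_t(e)=\sum_{F\ni e}z_t(F),\qquad \Phi_t=\sum_Fb(F)z_t(F).$$
Let $y_t(v)$ be the price of the star of $v$. An edge $uv\notin S_t$ has $\pi_t(uv)=y_t(u)+y_t(v)$.

An edge is *cheap at time $t$* if $\pi_t(e)\le(1-\eta)w(e)$. Let $E_{t,c}$ be the set of cheap edges of weight $c$, and put $\Psi_t=\sum_cc\,\mu(E_{t,c})$. The edges of any matching have total price at most $\Phi_t$. Splitting an optimal matching into cheap and other edges therefore gives
$$\mathrm{opt}(H)\le\frac{\Phi_t}{1-\eta}+\Psi_t.\tag{1}$$

The sequence $M_1,\dots,M_T$ is *admissible* if $\pi_{t-1}(e)\le w(e)$ for all $t$ and all $e\in M_t$. The next lemma shows that the union of such a sequence contains a matching whose weight is at least about the average of the $\Phi_t$.

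**Lemma 2.** *For an admissible sequence put $Y=\frac1{\alpha T}\sum_{t=1}^Tw(M_t)$. Then*
$$\frac1T\sum_{t=0}^{T-1}\Phi_t\le Y+\eta\,\mathrm{opt}(H)\qquad\text{and}\qquad Y\le(1+5\eta)\,\mathrm{opt}(S_T).$$

*Proof.* By the update rule and admissibility,
$$\Phi_t\le(1-\alpha\eta)\Phi_{t-1}+\eta\,w(M_t)+\delta\sum_{F\text{ born at }t}b(F).$$
Summing over $t$ yields $\alpha\eta\sum_{t<T}\Phi_t\le\eta\sum_tw(M_t)+\delta2^{k^2}n$. The first claim follows because $\alpha\eta T\ge1$ and $2^{-k^2}n\le\eta\,\mathrm{opt}(H)$.

For the second claim, observe that no price exceeds $2W$. Indeed, $z(F)$ can rise in round $t$ only if $M_t$ meets $F$, and in that case $z_{t-1}(F)\le W$.

Let $F$ be born at time $s$, and let $X=\sum_{s<i\le t}|M_i\cap F|$. Since $1+\eta x\ge(1+\eta)^x$ for $0\le x\le1$, we have
$$\delta\,(1+\eta)^{X/b(F)}(1-\alpha\eta)^{t-s}\le2W.$$
Put $\alpha'=(1+2\eta)\alpha$. Taking logarithms and using $\ln(2W/\delta)\le\frac32k^2$ gives
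$$X\le b(F)\big(\alpha'(t-s)+2k^3-1\big).\tag{2}$$

We claim that every cluster $F$ satisfies, from its birth on,
$$\sum_{i\le t}|M_i\cap F|\le b(F)\big(\alpha't+2k^3|F|\big).\tag{3}$$
We use induction on $|F|$. If $F$ is born at time $s$, the components of $F\cap S_{s-1}$ are clusters with fewer edges, and their capacities sum to at most $b(F)$. The rounds before $s$ thus contribute at most $b(F)(\alpha'(s-1)+2k^3(|F|-1))$. Round $s$ contributes at most $b(F)$, and the later rounds are bounded by (2). The sum of these three terms proves (3).

A cluster has at most $k^2/2$ edges, and $k^5=\eta\alpha T$. By (2) for stars and (3) for clusters, every constraint satisfies $\sum_{i\le T}|M_i\cap F|\le(1+3\eta)\alpha T\,b(F)$.

Let $x$ be the sum of the incidence vectors of the $M_i$, divided by $(1+3\eta)\alpha T$. It sums to at most $1$ at every vertex. Inside an odd set $O$ with $|O|\le k$ it sums to at most $(|O|-1)/2$, as one sees by adding over the components of $S_T[O]$. Inside a larger odd set it sums to at most $|O|/2\le(1+\eta)(|O|-1)/2$. By Fact B, $x/(1+\eta)$ is a convex combination of matchings of $S_T$. Hence $Y\le(1+3\eta)(1+\eta)\,\mathrm{opt}(S_T)$. □

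To make $\Psi_t$ small on average, we must find large matchings inside sets $U$ of vertices with low prices. We will be able to test only a small fraction of the vertices for membership in $U$.

Let $1/p$ be a power of two. A *$p$-sample* of an array is obtained by cutting it into groups of $1/p$ positions, padding the last group, and choosing one position of each group independently and uniformly. Each entry is chosen with probability $p$, and any two entries are both chosen with probability at most $p^2$. A set of $r$ entries is missed with probability at most $e^{-pr}$.

In Figure 1, $Q$ is a subgraph of $H$, the number $\rho\in[1/n,1/2]$ is a power of $\frac12$, and $p_0=2^{-\lceil\log_2n\rceil}$. All samples are independent.

```
Algorithm container (Q, U, ρ)
1  A := V,  P := ∅
2  for p = p_0, 2p_0, 4p_0, ..., ρ do
3     draw a (p/16)-sample of E and add its edges in Q[A] to P
4     draw a p-sample of V and let R be its part in A ∩ U
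5     remove all Q-neighbours of vertices in R from A
6  return A, P
```
**Fig. 1.** Construction of the container $C=P\cup Q[A]$.

**Lemma 3.** *Fix $U\subseteq V$ and $Z\subseteq E$, and let $C=P\cup Q[A]$ be the resulting container. Let $\Gamma$ consist of the edges of $C[U]\setminus Z$ whose two endpoints have degree at most $\rho^{-2}$ in $C$. Then*
$$\mathbb E\,\mu(\Gamma)\ge\frac{\mu(Q[U]\setminus Z)}{65}-\rho\,(|Z|+2n).$$

*Proof.* Number the iterations $0,\dots,J$, and put $p_j=2^jp_0$. Let $A_j$ be the set $A$ before iteration $j$, and let $A_{J+1}$ be the final set $A$. For $v\in A_j$, let $\lambda_j(v)$ be $p_j$ times the number of $Q$-neighbours of $v$ in $A_j\cap U$. For $v\notin A_j$, put $\lambda_j(v)=0$. Define $\Lambda(v)=\sum_{j=0}^J\lambda_j(v)$.

Fix $v$. Let $\mathbb E_j$ denote expectation conditional on the vertex samples before iteration $j$. Let $r_j$ be the corresponding conditional probability that $v$ leaves $A$ in iteration $j$. Then $1-e^{-\lambda_j}\le r_j\le\lambda_j$. Moreover $\lambda_0\le1$ and $\lambda_{j+1}\le2\lambda_j$, and $\lambda_{j+1}=0$ if $v$ leaves. Consequently
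$$\mathbb E_j\lambda_{j+1}\le2\lambda_je^{-\lambda_j}\le2r_j,\qquad \mathbb E_j\lambda_{j+1}^2\le4\lambda_j^2e^{-\lambda_j}\le2\lambda_j.$$
As $v$ leaves at most once, the first bound gives $\mathbb E_j\sum_{i=j+1}^{J+1}\lambda_i\le2$. We obtain
$$\Pr[v\notin A]\le\mathbb E\Lambda\le3,\qquad \mathbb E\lambda_{J+1}\le2,$$
$$\mathbb E\Lambda^2=\mathbb E\sum_{j\le J}\lambda_j^2+2\,\mathbb E\sum_{j<i\le J}\lambda_j\lambda_i\le3\,\mathbb E\Lambda+4\,\mathbb E\Lambda=7\,\mathbb E\Lambda .$$

Now condition on all vertex samples, and count an edge of $P[U]$ once for each iteration that adds it. The expected number of these copies is $\frac1{32}\sum_{v\in U}\Lambda(v)$. The expected number of pairs of copies with a common vertex is at most $\frac1{512}\sum_{v\in U}\Lambda(v)^2$. Deleting one copy from each such pair leaves a matching. Without the conditioning, this gives
$$\mathbb E\,\mu(P[U])\ge\frac{16-7}{512}\sum_{v\in U}\mathbb E\Lambda(v)\ge\frac{\mathbb E|U\setminus A|}{64}.$$

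Put $x=\mathbb E\,\mu(C[U]\setminus Z)$. Since $\mathbb E|P\cap Z|\le\rho|Z|$, it follows that $\mathbb E|U\setminus A|\le64(x+\rho|Z|)$. Every edge of $Q[U]\setminus Z$ either meets $U\setminus A$ or belongs to $C[U]\setminus Z$. Therefore
$$\mu(Q[U]\setminus Z)\le\mathbb E|U\setminus A|+x\le65x+64\rho|Z|.$$

It remains to account for the degree restriction. Counting edges from their other endpoints,
$$\mathbb E\sum_{u\in U}\deg_C(u)\le\sum_{v\in V}\mathbb E\Big(\frac{\Lambda(v)}{16}+\frac{\lambda_{J+1}(v)}{2\rho}\Big)\le\frac{2n}{\rho}.$$
So in expectation at most $2\rho n$ vertices of $U$ have degree above $\rho^{-2}$. Deleting them costs a matching at most one edge each. □

## 4 The Algorithm

If $|E|\le qn$, we apply Fact A to $H$. Assume from now on that $|E|>qn$. Then $n>q$, so Figure 1 can be used with each $\rho_t$.

We first define the matchings $M_t$ as random objects, and explain afterwards how they are computed. Round $t$ makes the following independent uniform choices:

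- a weight value $c_t$ of $H$;
- a label $a_t(v)\in\{0,\dots,k\}$ for each vertex $v$;
- a ranking of $E$.

It puts
$$Q_t=\{uv\in E:\ w(uv)=c_t,\ a_t(u)+a_t(v)=k\},$$
$$U_t=\{v:\ y_{t-1}(v)\le a_t(v)c_t/k\},\qquad Z_t=\{e\in S_{t-1}:\ \pi_{t-1}(e)>w(e)\}.$$
Let $A_t,P_t$ be the output of container$(Q_t,U_t,\rho_t)$. Let $C_t$ and $\Gamma_t$ be the graphs of Lemma 3 for $Z=Z_t$. The graph $\Gamma_t$ has maximum degree at most $D_t$. We define $M_t$ as the set of edges $e\in\Gamma_t$ for which $\mathrm{greedy}(e)$, run in $\Gamma_t$, answers *yes* within $D_t^3$ calls. This is a subset of the greedy matching, and hence a matching.

**Lemma 4.** *The sequence $M_1,\dots,M_T$ is admissible, and*
$$\Psi_{t-1}\le k^6\,\mathbb E\big[w(M_t)\mid\text{rounds }1,\dots,t-1\big]+\eta\,\mathrm{opt}(H).$$

*Proof.* Let $uv\in Q_t[U_t]\setminus Z_t$. If $uv\in S_{t-1}$, then $\pi_{t-1}(uv)\le w(uv)$ by the definition of $Z_t$. Otherwise $\pi_{t-1}(uv)=y_{t-1}(u)+y_{t-1}(v)\le c_t$. This proves admissibility.

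Condition on the earlier rounds. Let $uv\in E_{t-1,c}$, and put $i=\lceil ky_{t-1}(u)/c\rceil\le k-1$. Then
$$y_{t-1}(v)\le(1-\eta)c-y_{t-1}(u)\le(k-i)c/k.$$
So $uv$ lies in $Q_t[U_t]\setminus Z_t$ whenever $c_t=c$, $a_t(u)=i$ and $a_t(v)=k-i$. Applying this to a largest matching of each $E_{t-1,c}$ gives
$$\mathbb E\big[c_t\,\mu(Q_t[U_t]\setminus Z_t)\big]\ge\frac{\Psi_{t-1}}{k^3(k+1)^2}.$$

The greedy matching of $\Gamma_t$ has at least $\mu(\Gamma_t)/2$ edges. By Fact C and Markov's inequality, the limit on the number of calls affects at most $|\Gamma_t|/D_t^2\le\rho_tn$ edges in expectation. Lemma 3 and $|Z_t|\le Tn/2$ now yield
$$\mathbb E\,w(M_t)\ge\frac{\Psi_{t-1}}{130\,k^3(k+1)^2}-\rho_tTWn\ge k^{-6}\Psi_{t-1}-\rho_tTW^3\,\mathrm{opt}(H).$$
The claim follows because $k^6\rho_tTW^3\le\eta$. □

Figure 2 shows the algorithm. Its last lines compute an upper bound $B$ on the optimum, which allows it to recognize an unsuccessful trial.

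```
Algorithm sample_and_scan (H)
1  repeat
2     for t = 1, ..., T do
3        choose c_t and the labels a_t
4        (A_t, P_t) := container(Q_t, U_t, ρ_t)
5     scan E and store, for all v and t, the first D_t + 1 edges of C_t at v
6     compute M_1, ..., M_T from the stored edges
7     M := a (1 − η)-approximate matching of S_T, by Fact A
8     choose τ uniformly from {0, ..., T − 1}
9     for each weight c compute a maximal matching N_c of E_{τ,c}
10    B := Φ_τ/(1 − η) + Σ_c 2c|N_c|
11 until w(M) ≥ (1 − 32η)B
12 return M
```
**Fig. 2.** The algorithm for a reduced graph. In line 4 the set $U_t$ is evaluated only on sampled vertices.

**Lemma 5.** *One trial, consisting of lines 2–11, can be carried out in expected time $O(m+q^2n)$.*

*Proof.* *Representation.* For each round we store $c_t$, the labels and the set $A_t$, and we mark each edge of $P_t$ with the number $t$. Each edge has a list of its marks.

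The rankings are revealed lazily. When the rank of an edge in round $t$ is first needed, we draw numbers from $\{1,\dots,2|E|\}$ until we find one that is unused in that round. Each edge keeps a list of its ranks, and each number keeps a list of the rounds that use it. Initializing these lists takes time $O(m)$ for all rounds together. A rank is then found in expected time $O(T)$. Lazy revelation does not change the distribution of the process.

A *$t$-probe* at $v$ returns the first $D_t+1$ edges of $C_t$ in the adjacency list of $v$, or all of them if there are fewer. Once round $t$ is stored, a $t$-probe takes time $O(T\Delta)$. We count probes, rank lookups and elementary operations as *steps*.

*Local simulation.* A *$t$-query* at $v$ asks for the edges of $M_1,\dots,M_t$ at $v$. We show by induction that it takes at most $q_t$ steps. The case $t=0$ is trivial.

One $(t-1)$-query determines $y_{t-1}(v)$, and hence whether $v\in U_t$. To decide whether $e\in Z_t$, we explore $S_{t-1}$ up to distance $k$ from $e$, using at most $2(T+1)^k$ queries. This reveals all clusters born so far that contain $e$, together with their histories. There are fewer than $2^{k^2}$ of them, and all prices are rationals with a common denominator of $k^{O(1)}$ bits. Both tests therefore take at most $2^{3k^2}q_{t-1}\le D_t$ steps.

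By probing $v$ and its at most $D_t$ neighbours in $C_t$, we can list the edges of $\Gamma_t$ at $v$ in $O(D_t^2)$ steps. If the probe at $v$ returns $D_t+1$ edges, this list is empty. One call of greedy, without its recursive calls, also takes $O(D_t^2)$ steps. So membership in $M_t$ is decided in $O(D_t^5)$ steps, and a $t$-query takes at most
$$q_{t-1}+O(D_t^6)=O(q_{t-1}^{24})$$
steps. This is at most $q_t$.

*Lines 2–4.* In round $t$ the labels take time $O(n)$. The sampling rates form a geometric sequence with $p_0>1/(2n)$, and $|E|\ge n$. Hence the samples of this round contain $O(\rho_tn)$ vertices and $O(\rho_tm)$ edges in total.

A sampled edge takes time $O(T)$. For a sampled vertex we test membership in $U_t$ in $O(q_{t-1})$ steps and read its adjacency list. The expected time for the round is thus
$$O\big(n+\rho_tTm+\rho_tn\cdot q_{t-1}T\Delta\big)=O\big(n+TW^3m/q_{t-1}\big)=O(n+m/T).$$
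All rounds together take expected time $O(m+Tn)$.

*Line 5.* Put $\sigma_t(v)=a_t(v)$ if $v\in A_t$, and $\sigma_t(v)=\infty$ otherwise. The vector $\sigma(v)=(\sigma_1(v),\dots,\sigma_T(v))$, encoded as one integer, is the *type* of $v$. An edge $uv$ lies in $Q_t[A_t]$ exactly if $w(uv)=c_t$ and $\sigma_t(u)+\sigma_t(v)=k$.

For every two possible types $\sigma,\sigma'$ and every weight $c$, we tabulate the list of rounds $t$ with $c_t=c$ and $\sigma_t+\sigma'_t=k$. The table has $k^3(k+2)^{2T}$ entries at most and is built in time $O(q)$.

We scan the adjacency list of $v$ with a working type $\sigma$, which is initially $\sigma(v)$. For an edge $vu$ we look up $(\sigma,\sigma(u),w(vu))$. We store the edge for each round that occurs in this table entry or among its marks, unless $v$ already has $D_t+1$ stored edges for that round. As soon as $v$ has $D_t+1$ stored edges for round $t$, we set $\sigma_t:=\infty$ in the working type.

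An unmarked edge with an empty table entry takes time $O(1)$, and any other edge takes time $O(T)$. An edge with a nonempty entry is always stored, so this case occurs at most $T(D_T+1)$ times per vertex. There are $O(\rho_1Tm)=O(m/T)$ marked edges. Line 5 therefore takes time $O(m+qn)$.

*Lines 6–11.* The answers to all probes are now stored, so each step takes expected time $O(T)$. A $T$-query at every vertex produces all $M_t$ in expected time $O(q^2n)$. As $|S_T|\le Tn/2$, time $O(qn)$ suffices for line 7. It also suffices to compute $\Phi_\tau$ and to flag each edge of $S_\tau$ as cheap or not.

The price $y_\tau(v)$ depends only on how many of $M_1,\dots,M_\tau$ cover $v$. So a table with $(T+1)^2k^3$ entries decides in constant time whether an edge outside $S_\tau$ is cheap. One more pass over $E$, with a flag for each vertex and weight, builds all the matchings $N_c$. □

**Theorem 1.** *In a reduced graph $H$ with $n$ vertices and bound $m$, a matching of weight at least $(1-32\eta)\,\mathrm{opt}(H)$ can be found in expected time $O(m+q^2n)$.*

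*Proof.* If $|E|\le qn$, this follows from Fact A. Otherwise we run sample_and_scan. Since each $N_c$ is maximal,
$$\Psi_\tau\le\sum_c2c|N_c|\le2\Psi_\tau .$$
By (1) we always have $B\ge\mathrm{opt}(H)$. So any matching that is returned has the required weight.

It remains to bound the number of trials. Write $o=\mathrm{opt}(H)$ and $s=\mathbb E\,\mathrm{opt}(S_T)\le o$. Lemma 2 gives $\mathbb EY\le s+5\eta o\le2o$ and
$$\frac{\mathbb E\Phi_\tau}{1-\eta}\le(1+2\eta)(s+6\eta o)\le s+9\eta o.$$
Averaging Lemma 4 over the rounds gives
$$\mathbb E\Psi_\tau\le k^6\alpha\,\mathbb EY+\eta o\le3\eta o.$$
Hence $\mathbb EB\le s+15\eta o$, whereas $\mathbb E\,w(M)\ge s-\eta o$.

The random variable $B-w(M)$ is nonnegative and has expectation at most $16\eta o$. With probability at least $\frac12$ it is therefore at most $32\eta o\le32\eta B$, and then the trial succeeds. The trials are independent, so Lemma 5 gives the stated running time. □

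Combining this with the reduction of Section 2 yields our result.

**Main Theorem.** *There is a randomized algorithm for the weighted matching problem in simple graphs that, for any given $0<\varepsilon<1$, has performance ratio $1-\varepsilon$ and expected running time $O(m+f(\varepsilon)\mu)$, where $f(\varepsilon)=2^{2^{O(\varepsilon^{-13})}}$ and the hidden constants are absolute. In particular, there is an algorithm with expected running time $O(m)$ whose performance ratio is $1-O((\log\log d)^{-1/13})$ as $d=m/\mu\to\infty$.*

*Proof.* Apply Lemma 1 to $G$ and Theorem 1 to each $H_i$. The resulting matching has weight at least $(1-45/k)\,\mathrm{opt}(G)$. The expected running time is
$$O(m+W^2\mu)+\sum_iO(m_i+q^2n_i)=O(m+q^3\mu).$$
The same bounds hold for inputs with at most $q$ edges, which were handled by Fact A. For the first statement, let $k$ be the smallest power of two that is at least $\max(k_0,45/\varepsilon)$, and put $f(\varepsilon)=q^3$.

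For the second statement, compute the size $\mu_0$ of a maximal matching, so that $\mu/2\le\mu_0\le\mu$. Take the largest power of two $k\ge k_0$ with $q^3\le m/\mu_0$. If there is none, take the smallest power of two $k\ge k_0$. In both cases the expected running time is $O(m)$. Since $\log\log q=O(k^{13})$, we have $k=\Omega((\log\log d)^{1/13})$ as $d\to\infty$. □
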